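\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}

\def\RR{\mathbb{R}}
\def\NN{\mathbb{N}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\1{\mathbf{1}}
\let\la=\lambda
\let\eps=\varepsilon

\begin{document}

\title{\textbf{Strong coupling of martingale measures without transport maps: lower bounds and sharp constants}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fontbona, Gu\'erin and M\'el\'eard coupled two orthogonal martingale measures in a fixed filtration, with a mean square error on Lipschitz test functions bounded by the squared Wasserstein distance between the covariances. They assumed that the first covariance has a density. We show that, without this assumption, the bound holds with constant $2$ as soon as the filtration carries some martingale measure with the required covariance, and that $2$ is optimal. For covariances with $n,\hat n\geq2$ atoms and a filtration generated by $N\geq\max(n,\hat n)$ Brownian motions, the best constant for vector test functions lies between $1+\rho$ and $1+2\rho$, where $\rho=(n+\hat n-1-N)_+/\sqrt{(n-1)(\hat n-1)}$. Finally, for real test functions, a white noise on the line can be coupled in its own filtration to every target with constant $1$ if and only if no atom of its intensity borders a gap of the support.
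\end{abstract}

\section{Introduction}

Fontbona, Gu\'erin and M\'el\'eard \cite{FGM} showed how to couple a given orthogonal martingale measure to a second one with prescribed covariance, without enlarging the probability space, and with an error controlled by a Wasserstein distance. They use the optimal transport map, and for this they assume that the first covariance has a density. The purpose of this note is to find out what remains of their estimate when this assumption is dropped and all couplings are allowed.

\medskip

Let $(\Omega,{\cal F},{\cal F}_t,\PP)$ satisfy the usual conditions, and let $k$ be a predictable increasing process with $k_0=0$ and $\EE k_t<\infty$. We endow $E=\Omega\times\RR_+$ with the predictable $\sigma$-field $\Sigma$ and the measure $m=\PP(d\omega)dk_t$, and we write $\la=(\omega,t)$. Let $q$ and $\hat q$ be predictable processes with values in ${\cal P}_2(\RR^d)$, the probability measures with finite second moment. We denote by $W_2$ the quadratic Wasserstein distance, and by $\#\mu\in\NN\cup\{\infty\}$ the number of points in the support of $\mu$. Thus $\#\mu=\dim L^2(\mu)$.

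By a {\it martingale measure with covariance $q\,dk$} we mean an orthogonal one in the sense of Walsh \cite{Wa}. This is a family of square integrable martingales $M(A)$, null at $0$ and indexed by the Borel sets of $\RR^d$, with
$$\langle M(A),M(A')\rangle_t=\int_0^tq_s(A\cap A')\,dk_s .$$
We write $M_t(\phi)=\int_0^t\int\phi(s,a)M(ds,da)$. A martingale measure $\hat M$ is {\it an integral of $M$} if every $\hat M(A)$ is of the form $M(\phi)$. A {\it white noise with intensity $\mu$} is a continuous martingale measure with deterministic covariance $\mu(da)dt$.

A {\it test function} is a predictable $\phi:E\times\RR^d\to\RR$ which is Lipschitz in the last variable, with constant $L_s$, and satisfies $\EE\int_0^S\int|\phi|^2d(q_s+\hat q_s)dk_s<\infty$ for all $S$. We speak of {\it vector test functions} when values in $\RR^p$ are allowed, for every $p$. Given $M$ with covariance $q\,dk$, a {\it coupling with constant $\kappa$} is a martingale measure $\hat M$ in the same filtration, with covariance $\hat q\,dk$, such that for all $S$ and all test functions
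\begin{equation}\label{eq:main}
\EE\,|M_S(\phi)-\hat M_S(\phi)|^2\leq\kappa\,\EE\int_0^SL_s^2\,W_2^2(q_s,\hat q_s)\,dk_s .
\end{equation}
By Doob's inequality, one then has, with $c=4\kappa$,
\begin{equation}\label{eq:max}
\EE\sup_{t\leq S}|M_t(\phi)-\hat M_t(\phi)|^2\leq c\,\EE\int_0^SL_s^2\,W_2^2(q_s,\hat q_s)\,dk_s .
\end{equation}
The proof of Theorem 3.1 in \cite{FGM} gives $\kappa=1$ when $q$ has a density $m$-a.e. (Doob's factor $4$ is omitted from the statement in the arXiv version.)

In the presence of atoms there is usually no transport map, and when there is one it need not be of any use. If $q$ puts masses $\frac12+\eps$ and $\frac12-\eps$ at $0$ and $1$, and $\hat q$ has these masses exchanged, then the only transport map has cost $1$, whereas $W_2^2=2\eps$. Our main result shows that the estimate survives all the same, at the price of a factor exactly $2$.

\begin{theo}\label{theo:main}
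Let $M$ be a martingale measure with covariance $q\,dk$.
\begin{itemize}
\item[i)] If the filtration carries some martingale measure with covariance $\hat q\,dk$, then there is a coupling with constant $2$, for vector test functions.
\item[ii)] Some integral of $M$ has covariance $\hat q\,dk$ if and only if $\#\hat q\leq\#q$ $m$-a.e. In that case the coupling in i) can be taken to be an integral of $M$.
\item[iii)] For every $\eps>0$ there are $\mu,\nu\in{\cal P}_2(\RR)$ with $\#\mu=\#\nu=2$ and the following property. In the filtration of a white noise $M$ with intensity $\mu$, no martingale measure with covariance $\nu\,dt$ satisfies \eqref{eq:main} with $\kappa=2-\eps$, or \eqref{eq:max} with $c=8-\eps$.
\end{itemize}
\end{theo}

The loss comes from a shortage of noise, and it can be quantified. Let $2\leq n,\hat n\leq N<\infty$, and consider the filtration of an $N$-dimensional Brownian motion, with $k_t=t$. Let $\kappa(n,\hat n,N)$ be the infimum of the $\kappa$ such that a coupling with constant $\kappa$ for vector test functions exists for all $d$, $M$, $q$ and $\hat q$ with $\#q\equiv n$ and $\#\hat q\equiv\hat n$. Set
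$$r=(n+\hat n-1-N)_+,\qquad\rho=\frac{r}{\sqrt{(n-1)(\hat n-1)}}\in[0,1].$$

\begin{theo}\label{theo:finite}
One has
$$1+\rho\ \leq\ \kappa(n,\hat n,N)\ \leq\ 1+\min(1,2\rho).$$
The lower bound holds already for $d=1$, and it holds with $\rho/\sqrt2$ in place of $\rho$ if only real test functions are used. Moreover, $(\kappa(n,\hat n,N)-1)/\rho\to1$ along every sequence with $r\geq1$ for which either $\max(n/\hat n,\hat n/n)\to\infty$, or $n/\hat n\to1$ and $r/\log n\to\infty$.
\end{theo}

In particular, the constant $1$ requires exactly $n+\hat n-1$ Brownian motions in the worst case. The proof also gives $\kappa(n,n,n+j)=2-\frac j{n-1}+O(\frac{\log n}n)$ for $0\leq j\leq n-1$. In the last section we apply the same method to infinite supports. There every $\kappa>1$ can be achieved, and on the line we find the exact hypothesis on $q$ for $\kappa=1$.

\medskip

The measurability theorem of \cite{FGM}, which grew out of \cite{FGM0}, has since been extended, see Bogachev and Malofeev \cite{BM} and Toneian \cite{To}. Theorem 1.3 of \cite{To} provides jointly measurable optimal maps whenever some optimal plan is induced by a map, so that the argument of \cite{FGM} gives $\kappa=1$ in that case. For a source without atoms, almost optimal maps exist by Pratelli's theorem \cite{Pr}. The dimension count in Theorem \ref{theo:main} ii) belongs to the multiplicity theory of Davis and Varaiya \cite{DV}. To our knowledge, no Wasserstein estimate in a fixed filtration was available for general covariances with atoms, and no lower bound larger than $1$ was known.

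We first show that couplings correspond to pairs of isometries between Hilbert spaces. The upper bounds are then obtained by folding the $L^2$ space of an optimal plan into the available dimensions. The lower bounds in Theorems \ref{theo:main} and \ref{theo:finite} come from light atoms placed at widely separated scales.

\section{Proof of Theorem \ref{theo:main}}

All Hilbert spaces are real, and isometries are linear but not necessarily onto. We write $P_V$ for the orthogonal projection on $V$. Operators act coordinatewise on vector valued functions, and squared norms are summed over the coordinates. For $\mu,\nu\in{\cal P}_2(\RR^d)$ and isometries $I,J$ from $L^2(\mu),L^2(\nu)$ into a common space, set
$$\Delta_p(I,J)=\sup\big\{\|I\phi-J\phi\|^2:\ \phi:\RR^d\to\RR^p\mbox{ is $1$-Lipschitz}\big\},\qquad\Delta=\sup_p\Delta_p .$$
The supremum can be restricted to a countable family independent of $\mu,\nu,I,J$. Indeed, locally uniform convergence of $1$-Lipschitz maps implies convergence in $L^2(\mu+\nu)$. Large constant functions show that $\Delta_p(I,J)=\infty$ unless $I1=J1$.

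Let $N:E\to\NN\cup\{\infty\}$ be predictable. A {\it basis of rank $N$} is a sequence $B=(B^i)_{i\geq1}$ of square integrable martingales, null at $0$, with $d\langle B^i,B^j\rangle=\delta_{ij}\1_{\{i\leq N\}}dk$. Let $\ell^2_N\subset\ell^2$ consist of the sequences vanishing beyond the index $N$. For predictable $h$ with $h_\la\in\ell^2_{N_\la}$ and $\EE\int_0^S\|h\|^2dk<\infty$ for all $S$, put $B(h)=\sum_i\int h^idB^i$. Then $d\langle B(h),B(h')\rangle=\langle h,h'\rangle\,dk$.

Fix a refining sequence $({\cal D}_j)$ of finite partitions generating the Borel sets of $\RR^d$, and let ${\cal A}$ be the countable algebra that they generate. We say that $M$ is {\it driven by $B$} if $M(A)$ is of the form $B(h)$ for each $A\in{\cal A}$. A {\it predictable embedding of $q$} is a family of isometries $I_\la:L^2(q_\la)\to\ell^2_{N_\la}$, defined $m$-a.e., such that $I_\la\1_A$ is predictable for $A\in{\cal A}$. By martingale convergence,
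\begin{equation}\label{eq:code}
I_\la\phi=\lim_{j\to\infty}\ \sum_{A\in{\cal D}_j,\ q_\la(A)>0}\Big(\frac1{q_\la(A)}\int_A\phi\,dq_\la\Big)I_\la\1_A\qquad\mbox{for }\phi\in L^2(q_\la).
\end{equation}
Hence $I_\la\phi(\la,\cdot)$ is predictable when $\phi$ is. We begin with an intermediate result which removes the probability from the problem. Its first part is standard, see \cite{DV}.

\begin{prop}\label{prop:red}
\begin{itemize}
\item[a)] Two martingale measures with covariances $q\,dk$ and $\hat q\,dk$ are driven by a common basis. For a single $M$, there is a basis $B$ of rank $\#q$ such that the martingales $B(h)$ are exactly the martingales $M(\phi)$.
\item[b)] The martingale measures with covariance $q\,dk$ driven by a basis $B$ are exactly those given by $M(\phi)=B(I\phi)$, with $I$ a predictable embedding of $q$.
\item[c)] Let $M(\phi)=B(I\phi)$ and $\hat M(\phi)=B(J\phi)$. Then \eqref{eq:main} holds for all $\RR^p$-valued test functions if and only if $\Delta_p(I_\la,J_\la)\leq\kappa W_2^2(q_\la,\hat q_\la)$ $m$-a.e.
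\item[d)] Let $M(\phi)=B(I\phi)$. Suppose that for $m$-a.e.\ $\la$ some isometry $J:L^2(\hat q_\la)\to\ell^2_{N_\la}$ satisfies $\Delta_1(I_\la,J)\leq\kappa W_2^2(q_\la,\hat q_\la)$. Then there is a coupling with constant $\kappa$ driven by $B$. The same holds with $\Delta$ and vector test functions.
\end{itemize}
\end{prop}

\begin{proof}
a) Enumerate the martingales $M(A),\hat M(A)$, $A\in{\cal A}$. Successive Kunita--Watanabe projections give strongly orthogonal martingales $Y^j$ generating the same stable space, with $d\langle Y^j\rangle=v^jdk$ and $v^j$ predictable. Let $N$ be the number of indices with $v^j>0$, and let $E_{ij}\in\Sigma$ be the set where $j$ is the $i$-th of them. Then $B^i=\sum_j\int\1_{E_{ij}}(v^j)^{-1/2}dY^j$ is a common basis.

For a single $M$, the Gram--Schmidt procedure applied to $(\1_A)_{A\in{\cal A}}$ gives a predictable orthonormal basis $(e^i_\la)_{i\leq\#q_\la}$ of $L^2(q_\la)$. Put $e^i_\la=0$ for larger $i$, and $B^i=M(e^i)$. Then $B(h)=M(\sum_ih^ie^i)$.

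b) Let $M(A)=B(h^A)$. Comparing brackets, we find that $m$-a.e., $\langle h^A_\la,h^{A'}_\la\rangle=q_\la(A\cap A')$ for all $A,A'\in{\cal A}$. So $\1_A\mapsto h_\la^A$ extends to an isometry $I_\la$. The identity $M(\phi)=B(I\phi)$ holds for $\phi=H_\la\1_A(a)$ with $H$ bounded and predictable, and it extends by linearity and density. The converse follows from the formula for the brackets.

c) The left hand side of \eqref{eq:main} equals $\EE\int_0^S\|I\phi-J\phi\|^2dk$, which gives sufficiency. For necessity, take $\phi=\1_F(\la)\phi_0(a)$. Here $\phi_0$ runs through the countable family, and $F$ through the predictable sets on which the second moments of $q$ and $\hat q$ are bounded.

d) Encode $J$ by the point $(J\1_A)_{A\in{\cal A}}$ of the Polish space $(\ell^2)^{\cal A}$. The acceptable pairs $(\la,J)$ are defined by countably many conditions: $J\1_A\in\ell^2_{N_\la}$, the identities $\langle J\1_A,J\1_{A'}\rangle=\hat q_\la(A\cap A')$, and one inequality for each member of the countable family. By \eqref{eq:code}, they form a product measurable set. Aumann's theorem \cite{Au} states that a product measurable subset of the product of a $\sigma$-finite measure space and a Polish space, with almost all sections nonempty, has a measurable selection defined almost everywhere. We obtain a predictable embedding of $\hat q$, and conclude by b) and c).
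\end{proof}

From now on, $\pi$ is an optimal plan between $\mu$ and $\nu$, and $W=W_2(\mu,\nu)$. We identify $L^2(\mu)$ and $L^2(\nu)$ with the subspaces $X$ and $Y$ of $L^2(\pi)$ formed by the functions of $x$ and of $y$. For $1$-Lipschitz $\phi$, the function $z_\phi(x,y)=\phi(x)-\phi(y)$ satisfies $\|z_\phi\|\leq W$. Therefore,
\begin{equation}\label{eq:room}
\mbox{if $I$ extends to an isometry on $L^2(\pi)$, its restriction $J$ to $Y$ has $\Delta(I,J)\leq W^2$.}
\end{equation}
The next two lemmas treat the cases where there is no room for such an extension. The first uses the classical reflection exchanging two subspaces (see \cite{Da}).

\begin{lem}\label{lem:fold}
Suppose that $\dim L^2(\pi)=N+l<\infty$, and let $I:X\to\RR^N$ be an isometry. Let $V\subset Y^\perp$ and $V'\subset X^\perp$ have dimension $l$. Then there is an isometry $J:Y\to\RR^N$ such that, for all $\phi:\RR^d\to\RR^p$,
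$$\|I\phi-J\phi\|^2\leq\|z_\phi\|^2+\min\Big(\|P_{V+V'}z_\phi\|^2,\ 2\|P_Vz_\phi\|\,\|P_{V'}z_\phi\|\Big).$$
\end{lem}

\begin{proof}
By the singular value decomposition, $V$ and $V'$ have orthonormal bases $(a_i)$ and $(b_i)$ with $\langle a_i,b_j\rangle=c_i\delta_{ij}$ and $c_i\in[0,1]$. The vectors $a_i+b_i$ are orthogonal, with squared norms $2(1+c_i)$. Hence
$$Ou=u-\sum_{i=1}^l\frac{\langle u,a_i+b_i\rangle}{1+c_i}(a_i+b_i)$$
is an orthogonal reflection of $L^2(\pi)$, and $Oa_i=-b_i$. Since $Y\perp V$, both $OY$ and $X$ lie in $(V')^\perp$, which has dimension $N$. Extend $I$ to an isometry from $(V')^\perp$ onto $\RR^N$, and put $J=IO$ on $Y$.

Let $f\in X$, $g\in Y$ and $z=f-g$. As $f\perp b_i$ and $g\perp a_i$,
$$\|If-Jg\|^2-\|z\|^2=2\langle f,g-Og\rangle=-2\sum_i\frac{\langle z,a_i\rangle\langle z,b_i\rangle}{1+c_i}.$$
This is at most $2\|P_Vz\|\|P_{V'}z\|$. It is also at most $\frac12\sum_i\langle z,a_i-b_i\rangle^2\leq\|P_{V+V'}z\|^2$, because the vectors $(a_i-b_i)/\sqrt2$ are orthogonal, lie in $V+V'$ and have norm at most $1$. It remains to sum over the coordinates of $\phi$, using the Cauchy--Schwarz inequality for the product.
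\end{proof}

The second lemma adapts the usual proof that isometries are weakly dense among contractions in infinite dimension \cite{Ha}.

\begin{lem}\label{lem:hotel}
Let $G$ be a closed infinite dimensional subspace of $L^2(\mu)$. There is an isometry $U:L^2(\nu)\to L^2(\mu)$ such that, for all Lipschitz $\phi:\RR^d\to\RR^p$,
\begin{equation}\label{eq:hotel}
\|\phi-U\phi\|_{L^2(\mu)}\leq\|z_\phi\|+2\|P_G\phi\|_{L^2(\mu)} .
\end{equation}
Consequently, if $\#\mu=\infty$ and $\eps>0$, some isometry $U$ satisfies $\Delta(\mathrm{Id},U)\leq(1+\eps)W^2$.
\end{lem}

\begin{proof}
Let $T:L^2(\pi)\to X$ be the identity on $X\ominus G$, and let it map the orthogonal complement of $X\ominus G$ in $L^2(\pi)$, which is separable, isometrically into $G$. Then $T$ is an isometry, and $\|f-Tf\|\leq2\|P_Gf\|$ for $f\in X$. Its restriction $U$ to $Y$ satisfies \eqref{eq:hotel}.

For the consequence we may assume $W>0$. Let $G_j$ consist of the functions with zero $\mu$-integral on each cell of ${\cal D}_j$. It has finite codimension. For $1$-Lipschitz $\phi$,
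\begin{equation}\label{eq:var}
\|P_{G_j}\phi\|^2=\sum_{A\in{\cal D}_j,\ \mu(A)>0}\frac1{2\mu(A)}\int_A\int_A|\phi(x)-\phi(x')|^2\mu(dx)\mu(dx')\leq\|P_{G_j}\mathrm{id}\|^2,
\end{equation}
and the right hand side tends to $0$ by martingale convergence.
\end{proof}

We now construct the example. The numbers $r$ and $\rho$ are those of Theorem \ref{theo:finite}.

\begin{lem}\label{lem:example}
Let $2\leq n,\hat n\leq N<\infty$ and $\eps>0$. There are $\mu\neq\nu$ on $\RR$, with $\#\mu=n$ and $\#\nu=\hat n$, such that all isometries $I,J$ into $\RR^N$ satisfy
$$\Delta_{\hat n-1}(I,J)>(1+\rho-\eps)W^2,\qquad\Delta_1(I,J)>(1+\rho/\sqrt2-\eps)W^2 .$$
\end{lem}

\begin{proof}
Let $R\geq2$. The index $i$ will run over $1,\dots,n-1$, and $j$ over $n,\dots,n+\hat n-2$. Put
$$\mu(\{R^i\})=\frac{R^{-2i}}{n-1},\qquad\nu(\{R^j\})=\frac{R^{-2j}}{\hat n-1},$$
and place the remaining masses, which are at least $1-R^{-2}$, at $0$. Both measures live on $\RR_+$ and have second moment $1$, so $W^2\leq2$.

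We may assume $I1=J1$. Let $e_0,e_i$ be the images under $I$ of the normalized indicators of the atoms $0,R^i$, and define $f_0,f_j$ likewise with $J$. Let $C$ be the $n\times\hat n$ matrix of scalar products between these two orthonormal families. Its rows and columns have norm at most $1$. The sum of the squares of its entries is at least the dimension of the intersection of the ranges of $I$ and $J$, hence at least $n+\hat n-N$.

Both $\|e_0-I1\|^2$ and $\|f_0-J1\|^2$ are at most $2R^{-2}$, so $C_{00}\geq1-4R^{-2}$. The row and the column of index $0$ thus contribute at most $2-C_{00}^2\leq1+8R^{-2}$ to that sum. With $C_i=(C_{ij})_j\in\RR^{\hat n-1}$, we obtain
\begin{equation}\label{eq:rows}
\sum_i|C_i|\geq\sum_i|C_i|^2\geq r-8R^{-2}.
\end{equation}

Given unit vectors $u_i,u_j\in\RR^p$, let $\phi(0)=0$, $\phi(R^i)=R^iu_i$ and $\phi(R^j)=R^ju_j$. Interpolate linearly and extend by constants. The Lipschitz constant of $\phi$ is at most $(R+1)/(R-1)$, and
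$$\|I\phi-J\phi\|^2=2-\frac2{\sqrt{(n-1)(\hat n-1)}}\sum_{i,j}C_{ij}\,u_i\cdot u_j .$$
With the best choice of the $u_i$, the double sum equals $-\sum_i|\sum_jC_{ij}u_j|$. For $p=\hat n-1$, take the $u_j$ orthonormal; this gives $-\sum_i|C_i|$. For $p=1$, we use Szarek's inequality \cite{Sz}: $\EE|\sum_jC_{ij}u_j|\geq|C_i|/\sqrt2$ for independent uniform signs $u_j$. Some choice of signs therefore gives at most $-\sum_i|C_i|/\sqrt2$. The lemma follows from \eqref{eq:rows} on taking $R$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
We claim that if $\#\nu\leq N\leq\infty$ and $I:L^2(\mu)\to\ell^2_N$ is an isometry, then some isometry $J:L^2(\nu)\to\ell^2_N$ has $\Delta(I,J)\leq2W^2$. If $\#\mu=\infty$, take $J=IU$ with $U$ from Lemma \ref{lem:hotel}. If $\#\mu<\infty$ and $\dim L^2(\pi)\leq N$, use \eqref{eq:room}. In the remaining case, $N$ is finite and $\dim L^2(\pi)=N+l$ with $1\leq l<\infty$. Both $X^\perp$ and $Y^\perp$ have dimension at least $l$, and Lemma \ref{lem:fold}, with any $V$ and $V'$, proves the claim.

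i) Take a basis driving both $M$ and the given martingale measure with covariance $\hat q\,dk$. By Proposition \ref{prop:red} b), its rank is at least $\#\hat q$ $m$-a.e. We conclude by the claim and Proposition \ref{prop:red} d).

ii) Take instead the basis of rank $\#q$ from Proposition \ref{prop:red} a). Necessity follows from b), and the rest from the claim and d).

iii) Take $\mu,\nu$ from Lemma \ref{lem:example} with $n=\hat n=N=2$, so that $\rho=1$, and with $\eps/8$ in place of $\eps$; we may assume $\eps<1$. The filtration is that of a planar Brownian motion $B$. By It\^o's representation theorem, every $\hat M$ is driven by $B$. Thus $\Delta_1(I_\la,J_\la)>(2-\eps/8)W^2$ $m$-a.e., and the assertion on \eqref{eq:main} follows from Proposition \ref{prop:red} c).

Suppose now that \eqref{eq:max} holds with a finite $c$. Then $I_\la1=J_\la1$ a.e. Let $\phi(\la,\cdot)$ be the first member of the countable family for which $v_\la:=\|I_\la\phi-J_\la\phi\|^2>(2-\eps/8)W^2$, shifted so as to vanish at $0$. By L\'evy's theorem, $\beta=M(\phi/\sqrt v)-\hat M(\phi/\sqrt v)$ is a Brownian motion. For a bounded stopping time $\tau$, the test function $\1_{\{t\leq\tau\}}\phi/\sqrt v$ gives
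$$\EE\sup_{t\leq\tau}\beta_t^2\leq\frac c{2-\eps/8}\,\EE\tau .$$
The best constant in this inequality for stopped Brownian motion is $4$ (see \cite{DG,GP}; the restriction to bounded $\tau$ is harmless by monotone convergence). Hence $c\geq8-\eps/2$.
\end{proof}

\section{Proof of Theorem \ref{theo:finite}}

We have to choose the subspaces in Lemma \ref{lem:fold} with more care. Let $\#\mu=n$ and $\#\nu=\hat n$. Take for $\pi$ an optimal plan which is an extreme point of the polytope of plans. We view its support $\Gamma$ as the edge set of a bipartite graph on the $n+\hat n$ atoms. It has no cycle, since mass could otherwise be moved in both directions around that cycle. So $\Gamma$ is a forest, and
$$\gamma:=|\Gamma|=\dim L^2(\pi)\leq n+\hat n-1 .$$
Write $\zeta(x,y)=x-y$, so that $\|\zeta\|=W$.

A {\it $y$-cluster} is a nonempty set of edges with the same endpoint $y$. For a family ${\cal G}$ of disjoint $y$-clusters, let $V({\cal G})$ consist of the functions which vanish off their union and have zero $\pi$-integral on each of them. This is a subspace of $Y^\perp$ of dimension $\sum_{G\in{\cal G}}(|G|-1)$. Subspaces of $X^\perp$ are obtained in the same way from $x$-clusters. The following deletion argument is in the spirit of reverse volume sampling \cite{DW}.

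\begin{lem}\label{lem:delete}
Let $1\leq l\leq D=\dim V({\cal G})$. There is a subspace $V\subset V({\cal G})$ of dimension $l$ such that, for all $1$-Lipschitz $\phi:\RR^d\to\RR^p$,
$$\|P_Vz_\phi\|^2\leq\frac lD\,\|P_{V({\cal G})}\zeta\|^2 .$$
The same holds for $x$-clusters.
\end{lem}

\begin{proof}
Since $\phi(y)$ is constant on each cluster, the variance formula used in \eqref{eq:var} gives $\|P_{V({\cal G}')}z_\phi\|\leq\|P_{V({\cal G}')}\zeta\|$ for every family ${\cal G}'$. It thus suffices to show that, when $D\geq2$, one edge can be deleted so that $D$ drops by one and the ratio $Q/D$ does not increase, where $Q=\|P_{V({\cal G})}\zeta\|^2$.

Let $u$ be an edge in a cluster $G$ with $|G|\geq2$. Put $t_u=1-\pi(u)/\pi(G)$, and let $\bar\zeta_G$ be the mean of $\zeta$ on $G$. Deleting $u$ lowers $D$ by one, and lowers $Q$ by
$$\delta_u=\pi(u)\,|\zeta(u)-\bar\zeta_G|^2/t_u .$$
Now $\sum_ut_u\delta_u=Q$ and $\sum_ut_u=D$. So some $u$ has $\delta_u\geq Q/D$, and then $(Q-\delta_u)/(D-1)\leq Q/D$.
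\end{proof}

For $G\subset\Gamma$, let $\alpha(G)$ and $\beta(G)$ be the dimensions of the spaces of functions supported by $G$ that lie in $Y^\perp$ and in $X^\perp$ respectively. Let $w(G)=\int_G|x-y|^2d\pi$. The next lemma uses iterated rounding, as in \cite{BF}.

\begin{lem}\label{lem:round}
Let $b=\lceil\log_{3/2}(n+\hat n)\rceil$ and $0<t<1$. There is $G\subset\Gamma$ with
$$\alpha(G)\geq t(\gamma-\hat n)-2b,\qquad\beta(G)\geq t(\gamma-n)-2b,\qquad w(G)\leq tW^2 .$$
\end{lem}

\begin{proof}
The number $\alpha(G)$ equals $|G|$ minus the number of $y$-endpoints of $G$, and similarly for $\beta$. Both are superadditive on disjoint sets and vanish on single edges. If $G$ is split into two parts sharing at most one vertex, each of $\alpha$ and $\beta$ loses at most $1$ in total.

A forest with $g\geq2$ edges has such a splitting in which both parts have at most $2g/3$ edges. Indeed, cut a largest component at a centroid. The resulting branches and the other components have at most $\lceil g/2\rceil\leq2g/3$ edges each, so some union of them has between $g/3$ and $2g/3$ edges.

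We maintain a partition of $\Gamma$ into pieces $G_i$ with weights $t_i\in[0,1]$, starting from the single piece $\Gamma$ with weight $t$. Call a piece fractional if $0<t_i<1$. A round has two steps. First, split as above each fractional piece having at least two edges, both parts keeping its weight. Second, as long as there are three fractional pieces, move their weights until one reaches $0$ or $1$, in a direction which preserves $\sum t_i\alpha(G_i)$ and $\sum t_i\beta(G_i)$ and does not increase $\sum t_iw(G_i)$.

Each round starts with at most two fractional pieces. It therefore lowers each of the first two sums by at most $2$, and it does not increase the third. After $b$ rounds, the fractional pieces are single edges. The union $G$ of the pieces of weight $1$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:finite}]
Every martingale measure is driven by the $N$-dimensional Brownian motion. The lower bounds thus follow from Lemma \ref{lem:example} and Proposition \ref{prop:red} b), c). The upper bound $2$ was obtained in the proof of Theorem \ref{theo:main}.

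For the other upper bounds, by Proposition \ref{prop:red} d) it suffices to fix $\mu,\nu,I$ and to find $J$. By \eqref{eq:room} we may assume that $l:=\gamma-N\geq1$. Since $\gamma\leq n+\hat n-1$ and $N\geq n,\hat n$,
\begin{equation}\label{eq:mono}
l\leq r,\qquad\frac l{\gamma-\hat n}\leq\frac r{n-1},\qquad\frac l{\gamma-n}\leq\frac r{\hat n-1}.
\end{equation}

Grouping all the edges by their endpoint $y$ gives $V({\cal G})=Y^\perp$, of dimension $\gamma-\hat n$. Grouping them by $x$ gives $X^\perp$, of dimension $\gamma-n$. Choose $V$ and $V'$ by Lemma \ref{lem:delete}. Then Lemma \ref{lem:fold} and \eqref{eq:mono} yield $\Delta(I,J)\leq(1+2\rho)W^2$.

Suppose next that $n\geq3\hat n-2$. Let $\Gamma_1$ be the set of edges whose endpoint $x$ has degree one, so that $|\Gamma_1|\geq2n-\gamma\geq n-\hat n+1$. Grouping the edges of $\Gamma_1$ by $y$ gives a family ${\cal G}$ with
$$\dim V({\cal G})\geq n-2\hat n+1\geq\hat n-1\geq l .$$
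The functions of $X^\perp$ vanish on $\Gamma_1$. Hence $X^\perp$ is orthogonal to $V({\cal G})$, and $2\|P_{V({\cal G})}\zeta\|\|P_{X^\perp}\zeta\|\leq W^2$. The same two lemmas now give
$$\kappa(n,\hat n,N)\leq1+\rho\sqrt{\frac{n-1}{n-2\hat n+1}}.$$
The argument is symmetric in $x$ and $y$. This settles the case $\max(n/\hat n,\hat n/n)\to\infty$.

Finally, we show that
$$\kappa(n,\hat n,N)\leq1+t,\qquad\mbox{where }t=\frac{r+2b}{\min(n,\hat n)-1},$$
which settles the remaining case. We may assume $t<1$. As $\gamma-\max(n,\hat n)=\min(n,\hat n)-1-(r-l)$, the set $G$ of Lemma \ref{lem:round} has $\alpha(G),\beta(G)\geq r-t(r-l)\geq l$. We can therefore take $V$ and $V'$ supported by $G$. Then $\|P_{V+V'}z_\phi\|^2\leq w(G)\leq tW^2$ for $1$-Lipschitz $\phi$, and Lemma \ref{lem:fold} concludes the proof.
\end{proof}

\section{Application: when the constant $1$ is attained}

We now ask for which $q$ the estimate of \cite{FGM} holds with no loss at all. For $\mu\in{\cal P}_2(\RR^d)$ with support $K$, let $Z(\mu)$ be the set of points of $K$ lying on the boundary of an open ball disjoint from $K$. It is $\sigma$-compact, being the projection of $\{(x,c)\in K\times\RR^d:|x-c|=\mathrm{dist}(c,K)>0\}$. On the line, $Z(\mu)$ is the countable set of endpoints of the gaps of $K$, that is, of the bounded or unbounded components of $\RR\setminus K$.

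Let us call $\mu$ {\it admissible} if, in the filtration of a white noise with intensity $\mu$, there is a coupling with constant $1$ for every constant target $\hat q\equiv\nu\in{\cal P}_2(\RR^d)$.

\begin{theo}\label{theo:one}
Let $M$ be a martingale measure with covariance $q\,dk$.
\begin{itemize}
\item[i)] If $\#q=\infty$ $m$-a.e., then for every $\hat q$ and $\eps>0$ some integral of $M$ is a coupling with constant $1+\eps$, for vector test functions.
\item[ii)] If $d=1$ and $q(Z(q))=0$ $m$-a.e., then for every $\hat q$ some integral of $M$ is a coupling with constant $1$, for real test functions.
\item[iii)] In any dimension, an admissible $\mu$ satisfies $\mu(Z(\mu))=0$. On the line, $\mu$ is therefore admissible if and only if none of its atoms is an endpoint of a gap.
\item[iv)] For $d\geq2$, there is a measure with support $\RR^d$ which is not admissible.
\end{itemize}
\end{theo}

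For instance, ii) applies to a purely atomic $q$ charging every rational number, even when $\hat q$ has a density and no transport map exists. On the other hand, iii) excludes every measure carried by a hyperplane or a sphere.

\begin{proof}
i) Combine Lemma \ref{lem:hotel} with Proposition \ref{prop:red} a) and d).

ii) Let $\mu(Z(\mu))=0$ and $\nu\in{\cal P}_2(\RR)$. By the same proposition, it suffices to find an isometry $U:L^2(\nu)\to L^2(\mu)$ with
\begin{equation}\label{eq:one}
\|\phi-U\phi\|_{L^2(\mu)}\leq W\qquad\mbox{for all real $1$-Lipschitz }\phi .
\end{equation}
If $\pi$ is induced by a map $T$, take $U\phi=\phi\circ T$. Otherwise $W>0$ and $\pi$ splits an atom $x_0$ of $\mu$, because its support is monotone and so has only countably many fibres with more than one point. After a translation and a reflection, we may assume that $x_0=0$ and $\theta:=\pi(\{0\}\times[b,\infty))>0$ for some $b>0$.

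Let $\phi$ be $1$-Lipschitz, and put $\sigma=b-|\phi(b)-\phi(0)|$. For $y\geq b$ we have $y-|\phi(y)-\phi(0)|\geq\sigma$, hence $y^2-|\phi(y)-\phi(0)|^2\geq b\sigma$. It follows that
$$\|z_\phi\|\leq\sqrt{W^2-\theta b\sigma}\leq W-\frac{\theta b\sigma}{2W}.$$
Moreover, for the right choice of sign, $x\mapsto x\mp(\phi(x)-\phi(0))$ increases from $0$ to $\sigma$ on $[0,b]$. So $\phi$ is within $\sigma$ of an affine function on that interval.

Choose $\eta\in(0,b)$ with $\mu((0,\eta))^{1/2}\leq\theta b/(4W)$. Let $G\subset L^2(\mu)$ consist of the functions which vanish off $(0,\eta)$ and are orthogonal to the affine functions. Since $0\notin Z(\mu)$, the interval $(0,\eta)$ contains infinitely many points of the support, so $G$ has infinite dimension. We have $\|P_G\phi\|\leq\theta b\sigma/(4W)$, and \eqref{eq:hotel} gives \eqref{eq:one}.

iii) The filtration of a white noise is generated by the independent Brownian motions $M(e^i)$, where $(e^i)$ is an orthonormal basis of $L^2(\mu)$. By It\^o's representation theorem and Proposition \ref{prop:red}, admissibility means that for every $\nu$ some isometry $U$ satisfies \eqref{eq:one}.

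Suppose that $\mu(Z(\mu))>0$. For almost every $x\in Z(\mu)$, select measurably the centre $c(x)$ of an exterior ball touching $x$, and put $y(x)=x+(c(x)-x)/(2+|c(x)-x|)$. Put $y(x)=x$ elsewhere. In both cases $|y(x)-x|\leq1$, and $x$ is the unique point of $K$ nearest to $y(x)$. Let $\nu$ be the average of $\mu$ and of its image under $y(\cdot)$, and let $v=\mathrm{dist}(\cdot,K)$. The nearest point projection $\Pi$ on $K$ is defined $\nu$-a.e.\ and sends $\nu$ to $\mu$. Hence
$$W^2=\|v\|^2_{L^2(\nu)}=\frac12\int|y(x)-x|^2\mu(dx)>0 .$$

Assume that $U$ satisfies \eqref{eq:one}. For $h$ bounded and $1$-Lipschitz, and $0<|\eps|\leq1$, set
$$\phi_\eps(y)=\min_{x\in K}\big(|y-x|+\eps h(x)\big),\qquad h_\eps=(\phi_\eps-v)/\eps .$$
The function $\phi_\eps$ is $1$-Lipschitz and equals $\eps h$ on $K$. If $x_\eps$ attains the minimum, then $h_\eps(y)$ lies between $h(x_\eps)$ and $h(\Pi y)$, and $x_\eps\to\Pi y$ as $\eps\to0$. Thus $h_\eps\to h\circ\Pi$ boundedly, $\nu$-a.e. Now
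$$W^2\geq\|Uv+\eps(Uh_\eps-h)\|^2\geq W^2+2\eps\big(\langle v,h_\eps\rangle_{L^2(\nu)}-\langle Uv,h\rangle_{L^2(\mu)}\big).$$
Letting $\eps\to0$ from both sides, we obtain
$$\langle Uv,h\rangle_{L^2(\mu)}=\langle v,h\circ\Pi\rangle_{L^2(\nu)}=\frac12\int|y(x)-x|\,h(x)\,\mu(dx).$$
Such $h$ span a dense subspace, so $Uv(x)=\frac12|y(x)-x|$. Then $\|Uv\|^2=\frac12\|v\|^2$, which is impossible for an isometry.

iv) Fix a unit vector $e$. Let $(x_j)_{j\geq1}$ be a dense sequence of nonzero points whose directions are distinct from each other and from $\pm e$, and put $y_j=x_j+x_j/|x_j|$. The function $g_i(a)=|a-x_i|+|x_i|-|a|$ is nonnegative and vanishes exactly on $\{tx_i:t\geq1\}$. Choose $0<p_j\leq2^{-j-1}$ with $p_j\leq2^{-j}g_i(y_j)$ for all $i<j$. With $p_0=1-\sum_{j\geq1}p_j$, set
$$\mu=p_0\delta_0+\sum_{j\geq1}p_j\delta_{x_j},\qquad\nu=\frac{p_0}2(\delta_e+\delta_{-e})+\sum_{j\geq1}p_j\delta_{y_j}.$$
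Then $W\leq1$. Also $\int_{\{g_i>0\}}g_i^{-1}d\nu<\infty$, so that $\nu(0<g_i<\eps)=o(\eps)$ as $\eps\downarrow0$.

Assume that $U$ satisfies \eqref{eq:one}. Then $U1=1$, so $U$ preserves means, and every $1$-Lipschitz $\phi$ satisfies
$$\mathrm{Var}_\mu(U\phi-\phi)\leq1-\Big(\int\phi\,d\nu-\int\phi\,d\mu\Big)^2 .$$
For $\phi(a)=|a|$, the right hand side is $0$. Now let $h_\eps=(1-g_i/\eps)_+$. The function
$$\phi(a)=|a|-\eps h_\eps(a)=\min\big(|a|,\ |a-x_i|+|x_i|-\eps\big)$$
is $1$-Lipschitz. Its difference of means is at least $1-\eps\,\nu(0<g_i<\eps)=1-o(\eps^2)$. Therefore $\mathrm{Var}_\mu(Uh_\eps-h_\eps)\to0$. In the limit, $U\1_{\{y_i\}}-\1_{\{x_i\}}$ has zero variance and zero mean, so $U\1_{\{y_i\}}=\1_{\{x_i\}}$ for every $i$. The functions $U\1_{\{e\}}$ and $U\1_{\{-e\}}$ are then orthogonal nonzero multiples of $\1_{\{0\}}$, a contradiction.
\end{proof}

\begin{rem}
\begin{itemize}
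\item[i)] Classical representation theorems for martingale measures allow an extension of the probability space (see El Karoui and M\'el\'eard \cite{EKM}). Remark 3.2 of \cite{FGM} notes that a martingale measure on $\RR^{2d}$ whose covariance is an optimal plan would give the constant $1$; this is \eqref{eq:room}. For finite supports it uses up to $n+\hat n-1$ Brownian motions. Theorem \ref{theo:finite} shows that, in the worst case, no other construction can save even one of them.
\item[ii)] As in the statement of Theorem 3.1 of \cite{FGM}, only the covariance of $\hat M$ is prescribed. An integral of a white noise is continuous, and is thus a white noise when its covariance is $\nu\,dt$. If $M$ is a compensated Poisson measure, our $\hat M$ need not be a compensated point measure. The lower bounds use test functions depending on $(\omega,t)$, which that theorem allows.
\item[iii)] We do not know whether $\kappa(n,\hat n,N)=1+\rho$ for all values of the parameters, nor how to characterize the admissible measures when $d\geq2$.
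\end{itemize}
\end{rem}

\end{document}
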